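# Green Bin Packing on Random Items: The Critical Fill Level of WorstFit

Claude

*Autonomous unpublished manuscript*

## Abstract

In green bin packing, a bin filled to level $L\le 1$ costs $1+\beta(L-G)^+$. Bibbens et al., who introduced the problem, found that WorstFit does unexpectedly well in experiments. We ask which fill levels WorstFit produces, and whether it is ever provably the best of the classical algorithms.

For $n$ i.i.d. items from any atomless distribution with arbitrarily small sizes, the distribution of fill levels converges, and the limit starts at a critical level $\theta\in(1/2,1)$. The expected unused green space is bounded for $G<\theta$ and linear for $G>\theta$. For continuous positive densities it is $\Theta(\log n)$ at $G=\theta$.

For uniform sizes, $\theta=1/\sqrt2$ and the limiting levels are uniform on $[\theta,1]$. WorstFit then opens $(2-\sqrt2)n+\Theta(\log n)$ bins in expectation, and its best threshold for $\beta G>1$ is $\min\{(\sqrt2-1)/\beta,\,1-G\}$.

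When $\beta G=1$ and $1/2<G<\theta$, WorstFit has bounded regret. In this range FirstFit and BestFit have unbounded regret on uniform sizes, and linear regret for every continuous, strictly increasing density.

## 1 Introduction

In online bin packing, items with sizes in $(0,1]$ arrive one at a time and are assigned irrevocably to unit bins. Bibbens, Sigrist, Sun, Kamali and Hajiesmaili [4] proposed *green bin packing* (GBP) to model servers with a limited supply of clean energy. A bin costs 1 to open. Its first $G$ units, the green space, are free, and each further unit of black space costs $\beta$.

Their theorems bound worst-case ratios, and their experiments contain a surprise. WorstFit, which uses the emptiest bin and is a poor choice in classic bin packing, does well on random items. They attribute this to load balancing, but give no analysis of random inputs.

The green cost of a packing depends on the whole distribution of its fill levels. This suggests a question:

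> *Which fill levels does WorstFit produce on random items, and is it ever provably better than FirstFit and BestFit?*

We answer both parts. We know of no earlier answer to the first, even for the number of bins used on uniform items.

### 1.1 Contribution

**A critical fill level.** Section 4 treats i.i.d. sizes from any atomless distribution with arbitrarily small items. WorstFit has no parameters and never closes a bin, yet asymptotically it behaves as if it closed each bin on reaching a fixed level $\theta$. We characterize $\theta$ and the limiting distribution of levels by an eigenvalue problem. This determines the asymptotic cost for all $\beta$ and $G$. For uniform sizes we solve the problem in closed form.

**Results when $\beta G\le1$.** Section 5 finds the expected cost on uniform sizes up to $O(\log n)$. Setting $\beta=0$ gives the asymptotic expected ratio of WorstFit in classic bin packing, $4-2\sqrt2\approx1.172$. On these inputs, no algorithm that picks its candidate bin before seeing the item is asymptotically better.

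At $\beta G=1$ the usual ranking is reversed, as Table 1 shows. On uniform sizes with $1/2<G<1$, *every* online algorithm with bounded regret at this price must open linearly many extra bins. For continuous, strictly increasing densities, WorstFit beats the other four algorithms by a constant factor when $1/2<G<\theta$ and $\beta G$ is close enough to 1.

**Results when $\beta G>1$.** Section 6 finds the optimal threshold of WorstFit on uniform sizes. It is about $0.414/\beta$ when capacity permits, where the experiments of [4] suggested roughly $1/(2\beta)$.

**Table 1.** Uniform sizes, $\beta G=1$ and $1/2<G<1/\sqrt2$. The last row and the last column are proved here. Starred bounds are averages over the first $n$ prefixes of the input.

| Algorithm | Expected bins beyond $n/2$ | Regret in GBP |
|---|---|---|
| NextFit | $\Theta(n)$ | $\Theta(n)$ |
| Harmonic | $\Theta(n)$ | $\Theta(n)$ |
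| FirstFit | $\Theta(n^{2/3})$ | $\Omega(n^{1/3})$ \* |
| BestFit | $\Theta(\sqrt n\log^{3/4}n)$ | $\Omega(\sqrt n/\log^{3/4}n)$ \* |
| WorstFit | $(3/2-\sqrt2)n+\Theta(\log n)$ | $O(1)$ |

### 1.2 Overview of Techniques

**Bins as a branching process.** When an item does not fit in the emptiest bin, we regard the new bin as a child of that bin. The bins below a level $g$ then form a branching process with a continuum of types. The level $\theta$ is where this process becomes critical. Below $\theta$ the population keeps dying out. Above $\theta$ it grows linearly, so WorstFit eventually stops adding items to higher bins.

**The uniform case.** The constant has a short heuristic explanation. A bin reaches a level $y>\theta$ either by receiving an item or by being opened by one, and each happens with density 1. Since volume arrives at rate $1/2$, we expect $\int_\theta^1 2y\,dy=1/2$, or $\theta=1/\sqrt2$. The proofs use explicit potential functions with constant drift.

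## 2 Related Work

For $\beta G\le1$, Bibbens et al. [4] determine the competitive ratio of WorstFit exactly. At $\beta G=1$ it is $\max\{1,2G\}$, so in the worst case WorstFit is optimal there only for $G\le1/2$. Luo and Spieksma [16] study the worst case of a similar overload cost without a hard capacity. In classic bin packing, WorstFit has ratio 2 both in the worst case [12] and in random order [10].

The average case of classic bin packing is surveyed in [5]. On uniform sizes, NextFit has ratio $4/3$ [8] and Smart Next Fit has ratio about $1.227$ [19]. These are the closest precedents for our exact solution. Both algorithms keep one bin open, whereas the state of WorstFit is unbounded. On uniform sizes, the expected waste is $\Theta(\sqrt n\log^{3/4}n)$ for BestFit [22, 14] and $\Theta(n^{2/3})$ for FirstFit [6]. We use these two upper bounds.

Algorithms designed for random inputs can be near-optimal [20, 9, 1, 18], and constant regret is possible with finitely many item types and a known horizon [3]. Those results do not describe the behavior of WorstFit.

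Processes that always update an extremal particle often develop a threshold. Examples are the Bak–Sneppen model [2], its variant in [17], and the priority queue of Gabrielli and Caldarelli analyzed by Formentin and Swart [11]. We borrow this viewpoint. Our $1/\delta$ law near the critical level parallels the one in [11], where the number of tasks above a given priority is itself a Markov chain. That simplification is not available here.

## 3 Model and Preliminaries

### 3.1 Problem Definition

Fix $G\in(0,1]$ and $\beta\ge0$. A bin with level $L\le1$ costs $f(L)=1+\beta(L-G)^+$. The sizes $X_1,X_2,\dots$ are i.i.d. with law $F$ on $(0,1]$. We call $F$ *regular* if it has no atoms and $F((0,x])>0$ for every $x>0$. Examples are the uniform law on $(0,u]$ and a Weibull law conditioned on $(0,1]$. "Uniform" without qualification means uniform on $(0,1]$.

After $n$ items, let $S_n$ be their total size, $N_n$ the number of bins, and $Q_n(g)$ the number of bins with level below $g$. The *unused green space* is
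$$W_n(G)=\sum_{\text{bins}}(G-L)^+=\int_0^G Q_n(g)\,dg .$$
Summing $f(L)=1-\beta G+\beta L+\beta(G-L)^+$ over the bins gives the cost
$$\mathrm{ALG}_n=(1-\beta G)N_n+\beta S_n+\beta W_n(G).\tag{1}$$
The *regret* is $R_n=\mathbb E[\mathrm{ALG}_n-\mathrm{OPT}_n]$, where $\mathrm{OPT}_n$ is the offline optimum. Implicit constants may depend on $F$, $\beta$ and $G$.

### 3.2 Algorithms

Among the bins in which an item fits, WorstFit chooses the emptiest, BestFit the fullest and FirstFit the oldest. Each opens a new bin if there is none. NextFit considers only the newest bin. About Harmonic, with at least two classes, we need only that items larger than half the capacity stay alone.

As in [4], the version with *threshold* $\tau\in[0,1-G]$ uses the capacity $C=G+\tau$ and places each larger item alone. When no threshold is mentioned, $C=1$.

An algorithm is *single-probe* if it selects one bin before seeing the next item, and then places the item either there or in a new bin. It is *greedy* if it uses the selected bin whenever the item fits. NextFit is a greedy single-probe algorithm. So is WorstFit, because an item that fits anywhere fits in the emptiest bin.

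### 3.3 Two tools

**Jentzsch's theorem** (see [21, Section V.6]). *Let $T$ be an integral operator with a bounded, strictly positive kernel on $L^2$ of a nonzero finite measure. Its spectral radius $\rho$ is positive and is an eigenvalue of both $T$ and $T^*$. Each of the two eigenspaces is spanned by an almost everywhere positive function.*

Pairing with the eigenfunction of $T^*$ gives a *comparison rule*. If $v\ge0$ and $Tv\ge\lambda v$, with strict inequality on a set of positive measure, then $\rho>\lambda$.

The next lemma is proved in Appendix A. Part (a) is a martingale form of Kingman's bound [13].

**Lemma 3.1.** *Let $\Phi_t\ge0$ be an adapted process with $\Phi_0=0$ and $|\Phi_{t+1}-\Phi_t|\le K$. Let $\delta>0$, and call the conditional mean of an increment its drift.*

*(a) If the drift is at most $-\delta$ whenever $\Phi_t>0$, then $\mathbb E\Phi_n\le K+2K^2/\delta$, and $\Phi_n=O(\log n)$ almost surely.*

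*(b) If every increment has drift at least $-\delta$ and conditional variance at least $v>0$, then $\mathbb E\Phi_n\ge c\sqrt \ell-\delta \ell$ for all integers $1\le \ell\le n$. Here $c>0$ depends only on $K$ and $v$.*

## 4 The Fill Levels of WorstFit

### 4.1 Summary of results

Let $\pi_n=\frac1n\sum_{\text{bins}}\delta_L$ record the levels of the packing of WorstFit after $n$ items.

**Theorem 4.1.** *For every regular $F$ there are a level $\theta\in(1/2,1)$ and a deterministic measure $\pi$, whose support has minimum $\theta$, with the following properties.*

1. *Almost surely $\pi_n\to\pi$ weakly. Hence the cost per item of WorstFit tends to $\int f\,d\pi$ for all $\beta$ and $G$.*
2. *If $G<\theta$, then WorstFit has $\mathbb E W_n(G)=O(1)$.*
3. *If $G>\theta$, then every greedy single-probe algorithm, including WorstFit, has $\liminf W_n(G)/n>0$ almost surely.*

**Theorem 4.2.** *If $F$ has a density that is continuous on $[0,1]$ and positive on $(0,1]$, then WorstFit has $\mathbb EW_n(\theta)=\Theta(\log n)$.*

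**Theorem 4.3.** *For uniform sizes, $\theta=1/\sqrt2$, and $\pi$ has constant density 2 on $[\theta,1]$.*

### 4.2 Proofs

#### 4.2.1 Potentials and the life of a bin

For a bounded Borel function $\phi$ on $[0,1]$, let $\Phi_t$ be the sum of $\phi(L)$ over the bins after $t$ items. Let $M_t$ be the level of the bin selected for item $t+1$, with $M_0=1$. Under a greedy single-probe algorithm, $\Phi_t$ has drift $\mathcal A\phi(M_t)$, where
$$\mathcal A\phi(m)=\int_0^{1-m}\big(\phi(m+x)-\phi(m)\big)\,dF(x)+\mathcal B\phi(m),\qquad \mathcal B\phi(m)=\int_{1-m}^1\phi\,dF .$$
Azuma's inequality and the Borel–Cantelli lemma give
$$\Phi_n=\sum_{t<n}\mathcal A\phi(M_t)+o(n)\quad\text{almost surely.}\tag{2}$$

Now follow one bin through the items offered to it. Its level is a Markov chain $Y_0=m,Y_1,\dots$ that adds a fresh item if the item fits and otherwise stays put. For $g<1$ define
$$U_gh(m)=\mathbb E_m\sum_{j\ge0}h(Y_j)\,\mathbf 1\{Y_j<g\}.$$
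This function vanishes on $[g,1]$. Below $g$, the chain rises by at least $\int_0^{1-g}x\,dF>0$ per step in expectation, so $U_g1$ is bounded. Conditioning on the first step gives
$$\mathcal AU_gh=\mathcal BU_gh-h\,\mathbf 1_{[0,g)}.\tag{3}$$
We also have
$$\inf_{m<g}U_g\mathbf 1_{(g',g)}(m)>0\qquad\text{for }0\le g'<g.\tag{4}$$
To see this, choose $\varepsilon>0$ with $F([\varepsilon,g-g'))>0$. With a fixed positive probability, the first $\lceil1/\varepsilon\rceil$ items all lie in this interval. On that event, a chain started at $m\le g'$ visits $(g',g)$.

#### 4.2.2 The critical level

An item $y$ opens a new bin when the selected level exceeds $1-y$. The offspring kernel is therefore
$$k_g(x,y)=U_g\mathbf 1_{(1-y,1]}(x).$$
It is bounded and vanishes for $y\le1-g$. By (4), it is strictly positive on $I_g\times I_g$, where $I_g=(1-g,g)$. If $\phi$ vanishes on $[g,1]$, then
$$U_g\mathcal B\phi(x)=\int_{I_g}k_g(x,y)\,\phi(y)\,dF(y)\qquad\text{for all }x\in[0,1].\tag{5}$$
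Let $T_g$ be the operator with kernel $k_g$ on $L^2(I_g,F)$, and let $\rho(g)$ be its spectral radius. We set $\rho(g)=0$ if $F(I_g)=0$.

When $\rho(g)>0$, formula (5) extends the positive eigenfunction of $T_g$ to a bounded function $\psi_g\ge 0$ on $[0,1]$ with
$$U_g\mathcal B\psi_g=\rho(g)\,\psi_g .$$
This function vanishes on $[g,1]$. Also, $\mathcal B\psi_g$ is nondecreasing and is positive at some $g'<g$. Hence (4) shows that $\psi_g$ is bounded away from zero on $[0,g)$.

**Lemma 4.4.** *There is $\theta\in(1/2,1)$ such that $\rho(g)<1$ for $g<\theta$ and $\rho(g)>1$ for $\theta<g<1$.*

*Proof.* Let $g<g'<1$ and $\rho(g)>0$. For $x,y\in I_g$,
$$k_{g'}(x,y)-k_g(x,y)=U_{g'}\mathbf 1_{[g,g')}(x)>0 .$$
The comparison rule with $v=\psi_g\mathbf 1_{I_g}$ gives $\rho(g')>\rho(g)$. So $\rho$ is strictly increasing once it is positive.

As $g\downarrow1/2$, we have $\rho(g)\le\|U_g1\|_\infty F(I_g)\to0$.

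For $g$ near 1, fix $\varepsilon>0$ such that $J=[\varepsilon,1-\varepsilon]$ has $F(J)>0$. Put $u_g=U_g\mathbf 1_{(1-\varepsilon,1]}$, so that $k_g(x,y)\ge u_g(x)$ for $y\in J$. A chain started in $J$ tends to 1, since $U_g1<\infty$ for every $g<1$. It never reaches 1, since $F$ has no atoms. Thus $u_g\uparrow\infty$ on $J$ as $g\uparrow1$.

For $g$ close to 1, the set $J'=\{x\in J:u_g(x)>2/F(J)\}$ therefore has measure at least $F(J)/2$. Then $T_g\mathbf 1_{J'}>1$ on $J'$, so $\rho(g)>1$. The lemma follows with $\theta=\sup\{g:\rho(g)<1\}$. ∎

**Lemma 4.5.** *For each $g\in(0,1)\setminus\{\theta\}$ there is a bounded $\phi$, vanishing on $[g,1]$, such that:*

*(a) if $g<\theta$, then $\phi\ge1$ and $\mathcal A\phi=-1$ on $[0,g)$;*

*(b) if $g>\theta$, then $\inf_{[0,1]}\mathcal A\phi>0$.*

*Proof.* (a) Let $\phi=\sum_{j\ge0}(U_g\mathcal B)^jU_g1$. The series converges uniformly, by (5) and $\rho(g)<1$. Then $\phi=U_g(1+\mathcal B\phi)$, which is at least 1 on $[0,g)$. There, (3) gives $\mathcal A\phi=\mathcal B\phi-(1+\mathcal B\phi)=-1$.

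(b) Put $a=1-1/\rho(g)>0$. By (3), $\mathcal A\psi_g\ge a\,\mathcal B\psi_g$. Choose $\varepsilon>0$ with $\varepsilon U_g1\le\frac a2\psi_g$, and let $\phi=\psi_g-\varepsilon U_g1$. By (3) again,
$$\mathcal A\phi\ge\tfrac a2\,\mathcal B\psi_g+\varepsilon\mathbf 1_{[0,g)}.$$
For $m\ge g$ we have $\mathcal B\psi_g(m)\ge\mathcal B\psi_g(g)>0$. ∎

#### 4.2.3 Proof of Theorem 4.1

**Below $\theta$.** Take $g<\theta$ and $\phi$ from Lemma 4.5(a). Under WorstFit, $\Phi_t>0$ implies $M_t<g$, so the drift is $-1$. Since $Q_n(g)\le\Phi_n$, Lemma 3.1(a) gives $\mathbb EQ_n(g)=O(1)$, and $Q_n(g)=o(n)$ almost surely. Part 2 follows from $W_n(G)\le Q_n(G)$.

**Above $\theta$.** Take $\theta<g<1$ and $\phi$ from Lemma 4.5(b). Since $\Phi_n\le\|\phi\|_\infty Q_n(g)$, equation (2) gives $\liminf Q_n(g)/n>0$ almost surely. This holds for every greedy single-probe algorithm, and taking $g<G$ proves part 3. For WorstFit it also shows that $M_t<g$ for all large $t$.

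**The limit.** Let $\nu_n=\frac1n\sum_{t<n}\delta_{M_t}$. Work on the almost sure event where the conclusions above hold for all rational $g$, and (2) holds for a countable dense set of continuous functions. Let $(\nu,\pi)$ be a subsequential weak limit of $(\nu_n,\pi_n)$. Then
$$\pi([0,\theta))=0,\qquad \nu((\theta,1])=0,\qquad \pi([0,g])>0\ \text{ for } g>\theta .$$

Because $F$ has no atoms, $\mathcal A$ maps continuous functions to continuous functions. So (2) gives
$$\pi(\phi)=\nu(\mathcal A\phi)\tag{6}$$
for continuous $\phi$. Both sides integrate $\phi$ against a finite signed measure, so (6) holds for all bounded Borel $\phi$.

Taking $\phi=\mathbf 1_{\{\theta\}}$ gives $\pi(\{\theta\})=-F((0,1-\theta])\,\nu(\{\theta\})$. Hence $\nu$ is carried by $[0,\theta)$.

Next take $\phi=U_\theta h$, for which $\pi(\phi)=0$. Put $s(x)=\nu((1-x,1])$, which vanishes for $x\le1-\theta$. By (3) and Fubini's theorem,
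$$\nu(h)=\nu(\mathcal BU_\theta h)=\int_{I_\theta}s(x)\,U_\theta h(x)\,dF(x).\tag{7}$$
The choice $h=1$ shows that $s\neq0$ in $L^2(I_\theta,F)$. The choices $h=\mathbf 1_{(1-y,1]}$ show that $s=T_\theta^*s$. Pairing with $\psi_\theta$ yields $\rho(\theta)=1$.

By Jentzsch's theorem, $s$ is determined up to a scalar, and $\nu(1)=1$ fixes the scalar. Then (7) determines $\nu$, and (6) determines $\pi$. All subsequential limits thus equal one deterministic pair, which proves part 1. ∎

#### 4.2.4 Proof of Theorem 4.2

Let $p$ be the density, $\psi=\psi_\theta$ and $a=\inf_{[0,\theta)}\psi>0$. Since $\rho(\theta)=1$, equation (3) gives $\mathcal A\psi=0$ on $[0,\theta)$. Fix $\delta_0=(\theta-1/2)/2$. For $0<\delta\le\delta_0$, put $g=\theta-\delta$ and $\phi=\psi\mathbf 1_{[0,g)}$. Then $\Phi_n$ is within constant factors of $Q_n(g)$. All constants below are independent of $\delta$ and $n$.

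**Drift.** For $m<g$,
$$\mathcal A\phi(m)=-\int_g^\theta\psi(y)\Big(p(y-m)+p(y)\,\mathbf 1\{y>1-m\}\Big)\,dy .$$
The bracket is bounded above. It is also bounded away from zero: its second term is if $m\ge1/2$, and otherwise $y-m\ge\delta_0$. So the drift lies in $[-c_2\delta,-c_1\delta]$, for constants $c_1,c_2>0$, when $M_t<g$. When $M_t\ge g$, we have $\Phi_t=0$ and the drift is nonnegative.

**Upper bound.** Lemma 3.1(a) gives $\mathbb EQ_n(\theta-\delta)=O(\min\{n,1/\delta\})$. Integrating over $\delta\le\delta_0$ gives $O(\log n)$. The remaining part of $\mathbb EW_n(\theta)$ is $\mathbb EW_n(\theta-\delta_0)=O(1)$.

**Lower bound.** We first bound the conditional variance away from zero when $c_2\delta\le a/2$.

- If $M_t=m<g$, an item in $[\theta-m,1-m]$ lowers $\Phi$ by at least $a$. Its probability is bounded away from zero, and the drift is at least $-a/2$.
- If $M_t\ge g$, an item in $(1/2,1/2+\delta_0)$ raises $\Phi$ by at least $a$, while an item above $\theta$ leaves it unchanged.

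Lemma 3.1(b) now gives $\mathbb E\Phi_n\ge c\sqrt \ell-c_2\delta \ell$. Take $\ell=\lfloor\varepsilon/\delta^2\rfloor$ for a small constant $\varepsilon\in(0,1]$. This yields $\mathbb EQ_n(\theta-\delta)=\Omega(1/\delta)$ for all $\delta$ between $n^{-1/2}$ and a positive constant. Integration gives $\Omega(\log n)$. ∎

#### 4.2.5 Proof of Theorem 4.3

For uniform sizes,
$$\mathcal A\phi(m)=\int_m^1\phi+\int_{1-m}^1\phi-(1-m)\phi(m).\tag{8}$$
For $1/2<g<1$, let $\phi_g(m)=\max\{m,1-g\}\,\mathbf 1\{m<g\}$. If $1-g\le m<g$, then
$$\mathcal A\phi_g(m)=\frac{g^2-m^2}2+\frac{g^2-(1-m)^2}2-m(1-m)=g^2-\frac12 .$$
If $m<1-g$, the value is $(1-g-m)(1-g)+(g-\frac12)-(1-m)(1-g)$, which is the same. If $m\ge g$, it is at least $\int_{1-g}^gy\,dy$. Thus
$$\mathcal A\phi_g=g^2-\tfrac12\ \text{ on }[0,g),\qquad \mathcal A\phi_g\ge g-\tfrac12\ \text{ on }[g,1].\tag{9}$$
By Lemma 3.1(a) and (2), $Q_n(g)$ is $o(n)$ when $g^2<1/2$ and grows linearly when $g^2>1/2$. Hence $\theta=1/\sqrt2$.

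By (7), $\nu$ is carried by $(1-\theta,\theta)$. For $m$ in this interval and a Borel set $E\subseteq[\theta,1]$, formula (8) gives $\mathcal A\mathbf 1_E(m)=2|E|$. So $\pi(E)=2|E|$ by (6). ∎

## 5 WorstFit when $\beta G\le1$

### 5.1 Summary of results

For uniform sizes, the cost per item of WorstFit tends to
$$\gamma=2\int_{1/\sqrt2}^1f=2-\sqrt2+\beta\Big[(1-G)^2-\big((\tfrac1{\sqrt2}-G)^+\big)^2\Big].$$

**Theorem 5.1.** *Let $\beta G\le1$ and let the sizes be uniform. Every single-probe algorithm, greedy or not, has expected cost at least $\gamma n$. WorstFit has expected cost $\gamma n+O(\log n)$, and it opens $(2-\sqrt2)n+\Theta(\log n)$ bins in expectation.*

Here $f(L)\ge Lf(1)$, and BestFit opens $n/2+o(n)$ bins in expectation. So the optimal cost per item tends to $f(1)/2$, and WorstFit has asymptotic expected ratio $2\gamma/f(1)$.

**Corollary 5.2.** *Let $\beta G=1$. For regular $F$ and $G<\theta$, WorstFit has regret $O(1)$. For uniform sizes its regret is*
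$$R_n=\begin{cases}O(1)& G<1/\sqrt2,\\ \Theta(\log n)& G=1/\sqrt2,\\ \big(\beta(G-1/\sqrt2)^2+o(1)\big)\,n& 1/\sqrt2<G<1.\end{cases}$$

The next theorem shows that no online algorithm can both save bins and keep its green space in use.

**Theorem 5.3.** *Let $G>1/2$ and let the sizes be uniform. Every online algorithm, even a randomized one that knows $n$, satisfies*
$$\Big(\mathbb EN_n-\frac n2\Big)\Big(1+\frac1n\sum_{t<n}\mathbb EW_t(G)\Big)\ \ge\ \frac{(G-1/2)^3}{162}\,n .$$
*If also $\beta G=1$ and $G<1$, then $\frac1n\sum_{t<n}R_t$ is $\Omega(\sqrt n/\log^{3/4}n)$ for BestFit and $\Omega(n^{1/3})$ for FirstFit.*

Tilting the density upward makes the separation linear.

**Theorem 5.4.** *Let $F$ have a continuous, strictly increasing density on $[0,1]$, and let $1/2<G<\theta$. There is $\varepsilon>0$ with the following property. If $|\beta G-1|\le\varepsilon$, and $\mathrm{ALG}$ is NextFit, Harmonic, FirstFit or BestFit with any threshold $\tau\in[0,1-G]$, then almost surely*
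$$\liminf_{n\to\infty}\frac{\mathrm{ALG}_n-\mathrm{WorstFit}_n}{n}\ge\varepsilon .$$

### 5.2 Proofs

#### 5.2.1 Proof of Theorem 5.1

Let $\theta=1/\sqrt2$ and $r(y)=f(y)/y$. Since $\beta G\le1$, the function $r$ is nonincreasing and $r\ge\beta$. Put $\alpha=r(\theta)$ and define the Lipschitz function
$$\phi(m)=\begin{cases}\alpha(1-\theta)-\int_\theta^{1-m}r(y)\,dy& 0\le m\le1-\theta,\\ \alpha m& 1-\theta\le m\le\theta,\\ f(m)&\theta\le m\le1.\end{cases}$$
On the first piece, $\phi'(m)=r(1-m)\in[\beta,\alpha]$, and so $\phi(m)\ge\alpha m$. We need three properties.

- **$\phi\le f$.** On the middle piece this holds because $\alpha\le r(m)$. On the first piece $f-\phi$ is nonincreasing, so it is nonnegative there too.
- **$\phi$ is subadditive.** It suffices that $\phi(m)/m$ is nonincreasing. This is clear on the last two pieces. On the first it follows from $\phi'(m)\le\alpha\le\phi(m)/m$.
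- **$\gamma\le\mathcal A\phi(m)\le\gamma+O((m-\theta)^+)$.** By (8), $(\mathcal A\phi)'(m)=\phi(1-m)-(1-m)\phi'(m)$ almost everywhere. This is zero below $\theta$. Above $\theta$ it is bounded and at least $(\alpha-\beta)(1-m)\ge0$. Finally, $\mathcal A\phi(\theta)=\gamma+\alpha(\theta^2-\frac12)=\gamma$.

**Lower bound.** By subadditivity, opening a bin for an item that fits raises $\Phi$ at least as much as using the selected bin. So every single-probe algorithm has drift at least $\gamma$, and its expected cost is at least $\mathbb E\Phi_n\ge\gamma n$.

**Upper bound.** For WorstFit,
$$\mathbb E\,\mathrm{ALG}_n-\gamma n=\mathbb E\sum_{\text{bins}}(f-\phi)(L)+\sum_{t<n}\mathbb E\big[\mathcal A\phi(M_t)-\gamma\big].\tag{10}$$
The function $f-\phi$ is Lipschitz and vanishes above $\theta$. The first term is therefore $O(\mathbb EW_n(\theta))=O(\log n)$, by Theorem 4.2. The second is at most a constant times
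$$\int_\theta^1\sum_{t<n}\Pr[M_t\ge g]\,dg .$$

Fix $g\in(\theta,1)$. Let $\Phi^g_t$ be the potential of $\phi_g$ from (9), whose increments are at most 1 in absolute value. Put $\mu=(g^2-\frac12)/5\le\frac1{10}$. By (9) and the bound $e^{-u}\le1-u+u^2$ for $|u|\le 1$, the process $e^{-\mu\Phi^g_t}$ is a supermartingale.

When $M_t\ge g$, this process equals 1 and $\Phi^g_t$ has drift at least $\theta-\frac12>\frac15$. Its expected decrease is then at least $\mu/5-\mu^2\ge\mu/10$. Since it starts at 1 and stays positive,
$$\sum_{t<n}\Pr[M_t\ge g]\le\min\Big\{n,\ \frac{50}{g^2-1/2}\Big\}.$$
The integral over $g$ is $O(\log n)$.

**The number of bins.** Take $\beta=0$. Then $\phi'\ge1$ below $\theta$, so $(f-\phi)(L)\ge(\theta-L)^+$. The first term of (10) is $\Omega(\log n)$ by Theorem 4.2, and the second is nonnegative. ∎

#### 5.2.2 Proof of Corollary 5.2

Let $W^*_n$ be the least unused green space over all packings. By (1), $R_n=\beta\,\mathbb E[W_n(G)-W_n^*]$. The first claim follows from Theorem 4.1. The rest follows from Theorems 4.1–4.3 once we show that $\mathbb EW_n^*=O(1)$ for uniform sizes and $G<1$.

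With probability $1-e^{-\Omega(n)}$, the order statistics satisfy $|X_{(i)}-i/n|\le(1-G)/8$ for all $i$. Let $k=\lfloor(1+G)n/2\rfloor$. Pair $X_{(i)}$ with $X_{(k+1-i)}$ for $i\le k/2$, and leave the other items alone. For large $n$, all bins but at most one then have level in $[G,1]$. ∎

#### 5.2.3 Proof of Theorem 5.3

We combine a dual feasible function, as in [15], with a count of nearly exact fits. The latter idea underlies the bounded-space lower bound of Coffman and Shor [7].

Let $\omega(x)=2x^2$ for $x\le1/2$, and $\omega(x)=1-2(1-x)^2$ otherwise. Define the *slack* of a bin as 1 minus the sum of $\omega$ over its items. Since $\mathbb E\omega(X)=1/2$, the expected total slack is $\mathbb EN_n-n/2$.

A bin with no item above $1/2$ has nonnegative slack, because $2x^2\le x$ for $x\le 1/2$. Otherwise, let $x_1=1-y>1/2$ be its largest item and $x_2$ its second largest, with $x_2=0$ if there is none. The items other than $x_1$ sum to at most $y$. The slack is therefore at least
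$$2y^2-2x_2y=2y(1-x_1-x_2)\ge0 .$$

Put $d=(G-\frac12)/3\le\frac16$, $w=\frac1n\sum_{t<n}\mathbb EW_t(G)$ and $\eta=d^2/(2(d+w))$. Call a bin *marked* if $x_1\in(\frac12,\frac12+d)$. The expected number of marked bins is $dn$. Call a marked bin *tight* if $x_1+x_2\ge1-\eta$.

In a tight bin, both $x_1$ and $x_2$ exceed $\frac12-2d$. The later of the two thus entered a bin with level below $\frac12+2d$, and left a gap of at most $\eta$. Given the past, item $t+1$ can do this with probability at most
$$\eta\,Q_t(\tfrac12+2d)\le\eta\,W_t(G)/d .$$
The expected number of tight bins is therefore at most $\eta nw/d\le dn/2$. Every other marked bin has slack at least $2\eta/3$. Hence
$$\mathbb EN_n-\frac n2\ \ge\ \frac{\eta dn}3\ \ge\ \frac{d^3n}{6(1+w)},$$
which is the stated inequality. The regret bounds follow from $\mathbb EW_t^*=O(1)$ and the waste bounds for BestFit and FirstFit quoted in Section 2. ∎

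#### 5.2.4 Proof of Theorem 5.4

Let $C=G+\tau$ and $d=(G-\frac12)/2\le\frac14$. Call an item *small* if its size is at most $C/2$, and *large* if its size lies in $(C/2,C]$. Let $Z_n(z)$ count the bins that hold exactly one item, of size in $(C/2,C/2+z]$. Each bin counted by $Z_n(d)$ has unused green space at least $d$.

We show that $\liminf Z_n(d)/n\ge c$ almost surely, with $c>0$ independent of $\tau$. Since WorstFit has $W_n(G)=o(n)$ almost surely, (1) then bounds the limit inferior in the theorem below by $\beta cd-|\beta G-1|$. So $\varepsilon=cd/4$ will do.

**NextFit and Harmonic.** If three consecutive items lie in $(C/2,C/2+d]$, the middle one stays alone. This has probability bounded away from zero, uniformly in $C$. The same argument applies to uniform sizes, and gives the linear regrets in Table 1.

**FirstFit and BestFit.** Let $p$ be the density. The surplus
$$\Delta(z)=F\big((C/2,C/2+z]\big)-F\big((C/2-z,C/2]\big)$$
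is strictly increasing in $z$. By compactness in $C$, there is $\kappa\in(0,1]$ with $\Delta(z)\ge\kappa$ for all $C\in[\frac12,1]$ and $d\le z\le C/2$. Every large item that is not alone shares its bin with a small item, and no two large items share a bin. Hence $\liminf Z_n(C/2)/n\ge\kappa$.

Now let $d\le z'<z\le C/2$ with $z-z'\le\kappa/(2\|p\|_\infty)$. Suppose that $\liminf Z_n(z)/n\ge a$ almost surely, for a constant $a>0$. We claim that $\liminf Z_n(z')/n\ge a\kappa/8$. A bounded number of such steps, independent of $C$, leads from $C/2$ to $d$ and finishes the proof.

Consider a large $n$ with $Z_n(z')<an/2$. More than $an/3$ one-item bins then have level in $(C/2+z',C/2+z]$. The oldest of them, $H$, exists and stays unchanged during the last $\lfloor an/4\rfloor$ arrivals. Call these arrivals the *window*. Call a small item *near* if it exceeds $C/2-z$. Every other small item fits in $H$.

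Take a window item with size in $(C/2,C/2+z']$ that is not alone at time $n$. There are three cases.

- **It opened its bin.** The next item placed there is near, because $H$ is both older and fuller than this bin.
- **Another window item opened its bin.** That item is small and did not fit in $H$, so it is near.
- **Its bin predates the window.** This happens at most once, because at most one bin has level at most $C/2$ at any time.

So all but one of these items are matched to distinct near items of the window. By the strong law of large numbers,
$$Z_n(z')\ \ge\ \frac{an}4\Big(\Delta(z')-(z-z')\|p\|_\infty\Big)-o(n)\ \ge\ \frac{a\kappa}8\,n-o(n).$$
This proves the claim. ∎

## 6 WorstFit when $\beta G>1$

### 6.1 Summary of results

Conditioning a regular law on $(0,C]$ and rescaling gives a regular law. Theorem 4.1 therefore determines the asymptotic cost of WorstFit for every threshold. For uniform sizes we can optimize it.

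**Theorem 6.1.** *Let $\beta G>1$, let the sizes be uniform, and put $C=G+\tau$. The expected cost per item of WorstFit with threshold $\tau$ tends to*
$$\gamma(\tau)=2\int_{C/\sqrt2}^Cf+\int_C^1f .$$

1. *The unique best threshold is $\tau^*=\min\{(\sqrt2-1)/\beta,\ 1-G\}$.*
2. *If $(\sqrt2-1)/\beta\le\tau\le1-G$, then $\gamma(\tau)$ is strictly smaller than the limiting expected cost per item of FirstFit and BestFit with the same threshold.*

Part 2 covers $\tau=1/(2\beta)$ and $\tau=1/\beta$ whenever they are feasible. These are the interior thresholds that [4] derives from worst-case bounds.

With $\tau=0$, however, FirstFit and BestFit are asymptotically optimal on uniform sizes. Indeed, $x\mapsto\max\{x/G,\ 1+\beta(x-G)\}$ is superadditive and at most $f$. Its mean, $G/2+\int_G^1f$, equals their limiting cost per item, computed below. The advantage of WorstFit in part 2 thus depends on the choice of threshold, as the experiments of [4] also suggest.

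### 6.2 Proof of Theorem 6.1

Items above $C$ contribute $\int_C^1f$. The others form a fraction $C$ of the input and are uniform on $(0,C]$. Theorem 4.3, rescaled, gives the formula for $\gamma(\tau)$. Its derivative is
$$\gamma'(\tau)=f(C)-\sqrt2\,f(C/\sqrt2)=\beta\min\{\tau,(\sqrt2-1)G\}-(\sqrt2-1).$$
Since $\beta G>1$, this is negative for $\tau<(\sqrt2-1)/\beta$ and positive for $\tau>(\sqrt2-1)/\beta$. Part 1 follows.

On the items of size at most $C$, FirstFit and BestFit leave $o(n)$ of their capacity unused in expectation. Their expected cost per item thus tends to $\frac C2f(C)+\int_C^1f$.

The function $r(y)=f(y)/y$ strictly decreases up to $G$ and then strictly increases. For $\tau\ge(\sqrt2-1)/\beta$, the inequality $\gamma'(\tau)\ge0$ says that $r(C/\sqrt2)\le r(C)$. Hence $r(y)<r(C)$ on $(C/\sqrt2,C)$, and
$$2\int_{C/\sqrt2}^Cf<r(C)\int_{C/\sqrt2}^C2y\,dy=\frac C2f(C).$$
This proves part 2. ∎

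## 7 Concluding Remarks and Future Directions

On regular i.i.d. inputs, WorstFit raises almost all bins to a level set by the size distribution, and no greedy single-probe algorithm reaches a higher one. When $G$ is below this level, it leaves only a bounded amount of green space unused in expectation. The region where we prove it better than all the other classical algorithms is a neighborhood of the segment $\beta G=1$, $1/2<G<\theta$, for continuous, strictly increasing densities.

Our analysis does not cover distributions with atoms or with a positive minimum size, where the emptiest bin may be unable to accept any item. We also do not know whether the trade-off in Theorem 5.3 is tight when the unused green space grows with $n$, or the exact regret of FirstFit and BestFit in Table 1.

## References

[1] N. Ayyadevara, R. Dabas, A. Khan, K. V. N. Sreenivas. Near-optimal algorithms for stochastic online bin packing. ICALP 2022.

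[2] P. Bak, K. Sneppen. Punctuated equilibrium and criticality in a simple model of evolution. *Phys. Rev. Lett.* 71, 1993.

[3] S. Banerjee, D. Freund. Uniform loss algorithms for online stochastic decision-making with applications to bin packing. SIGMETRICS 2020.

[4] J. Bibbens, C. Sigrist, B. Sun, S. Kamali, M. Hajiesmaili. Green bin packing. arXiv:2510.26968, 2025.

[5] E. G. Coffman, M. R. Garey, D. S. Johnson. Approximation algorithms for bin packing: a survey. In *Approximation Algorithms for NP-Hard Problems*, PWS, 1996.

[6] E. G. Coffman, D. S. Johnson, P. W. Shor, R. R. Weber. Bin packing with discrete item sizes, part II: tight bounds on First Fit. *Random Struct. Algorithms* 10, 1997.

[7] E. G. Coffman, P. W. Shor. Packings in two dimensions: asymptotic average-case analysis of algorithms. *Algorithmica* 9, 1993.

[8] E. G. Coffman, K. So, M. Hofri, A. C. Yao. A stochastic model of bin-packing. *Information and Control* 44, 1980.

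[9] J. Csirik, D. S. Johnson, C. Kenyon, J. B. Orlin, P. W. Shor, R. R. Weber. On the Sum-of-Squares algorithm for bin packing. *J. ACM* 53, 2006.

[10] C. Fischer, H. Röglin. Probabilistic analysis of online (class-constrained) bin packing and bin covering. LATIN 2018.

[11] M. Formentin, J. M. Swart. The limiting shape of a full mailbox. arXiv:1511.04261.

[12] D. S. Johnson. Fast algorithms for bin packing. *J. Comput. Syst. Sci.* 8, 1974.

[13] J. F. C. Kingman. Inequalities in the theory of queues. *J. Royal Stat. Soc. B* 32, 1970.

[14] F. T. Leighton, P. W. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9, 1989.

[15] G. S. Lueker. Bin packing with items uniformly distributed over intervals $[a,b]$. FOCS 1983.

[16] K. Luo, F. C. R. Spieksma. Online bin packing with overload cost. CALDAM 2021.

[17] R. Meester, A. Sarkar. Rigorous self-organised criticality in the modified Bak–Sneppen model. *J. Stat. Phys.* 149, 2012.

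[18] Optimal online bin packing under prophet, random-order, and learning-from-samples models. arXiv:2612.34286, 2026.

[19] P. Ramanan. Average-case analysis of the Smart Next Fit algorithm. *Inform. Process. Lett.* 31, 1989.

[20] W. T. Rhee, M. Talagrand. On-line bin packing of items of random sizes, II. *SIAM J. Comput.* 22, 1993.

[21] H. H. Schaefer. *Banach Lattices and Positive Operators.* Springer, 1974.

[22] P. W. Shor. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* 6, 1986.

## A Proof of Lemma 3.1

Let $\xi_t$ be the increment $\Phi_{t+1}-\Phi_t$ minus its drift, so that $|\xi_t|\le2K$.

**(a)** Put $V_t=(\Phi_t-K)^+$. If $\Phi_t=0$ then $V_{t+1}=0$, so in all cases $V_{t+1}\le(V_t+\xi_t-\delta)^+$. Let $\lambda=\delta/(2K^2)$ and $h_t(u)=\mathbb E(V_t-u)^+$. We show by induction that
$$h_t(u)\le\lambda^{-1}e^{-\lambda u}\qquad\text{for all real }u.$$
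This is clear for $t=0$. A convex function of a centered variable in $[-2K,2K]$ has mean at most the average of its two endpoint values. For $u\ge0$ this gives
$$h_{t+1}(u)\le\tfrac12h_t(u+\delta-2K)+\tfrac12h_t(u+\delta+2K)\le\lambda^{-1}e^{-\lambda u}\,e^{-\lambda\delta}\cosh(2K\lambda),$$
and $\cosh(2K\lambda)\le e^{2K^2\lambda^2}=e^{\lambda\delta}$. For $u<0$,
$$h_{t+1}(u)=h_{t+1}(0)-u\le\lambda^{-1}(1-\lambda u)\le\lambda^{-1}e^{-\lambda u}.$$

Taking $u=0$ gives the bound on $\mathbb E\Phi_n$. Since $\Pr[V_n\ge u+1]\le h_n(u)$, the almost sure bound follows from the Borel–Cantelli lemma with $u=2\lambda^{-1}\ln n$.

**(b)** Let $Z=\xi_{n-\ell}+\dots+\xi_{n-1}$. Since $\Phi\ge0$, we have $\Phi_n\ge Z^+-\delta \ell$. Moreover $\mathbb EZ=0$ and $\mathbb EZ^2\ge v\ell$, while Azuma's inequality gives $\mathbb EZ^4=O(K^4\ell^2)$. By Hölder's inequality,
$$\mathbb EZ^+=\tfrac12\mathbb E|Z|\ \ge\ \frac{(\mathbb EZ^2)^{3/2}}{2\,(\mathbb EZ^4)^{1/2}}\ \ge\ c\sqrt \ell .\qquad∎$$
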